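# The Speed of Computable Prediction Along Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computable prediction that dominates a computable measure μ converges to μ along every computably random sequence. Miyabe showed that, when μ is a Dirac measure, no sufficiently general computable prediction has a computable rate of convergence. We extend this theorem to all computable measures and find the exact speed. For every sufficiently general computable prediction, with positive μ-probability, the errors have no computable bound decreasing to 0, and their sum from time $n$ on is asymptotic to a positive multiple of $\Omega-\Omega_n$, where $\Omega$ is the halting probability. Almost surely, the convergence is no slower than this.

We characterize the computably random sequences on which slow convergence is unavoidable, and show that their measure is the infimum of the probability above. For the fair coin, an oracle can remove all but finitely many errors almost surely exactly when it is not low for $\Omega$.

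**Keywords:** Computable prediction · Rate of convergence · Computable randomness · Halting probability

## 1 Introduction

A learner that is prepared for many kinds of regularity cannot dismiss them all quickly. How long does such a learner keep making errors on the data it actually sees?

Solomonoff's prediction [13] learns every computable measure, but is not computable. Miyabe [9] proposed to study instead the properties of all *sufficiently general* computable predictions, that is, of all computable measures that multiplicatively dominate a suitable fixed one. He proved that their errors are summable along computably random sequences. He also proved that, if the true measure is concentrated on one computable sequence, the errors have no computable bound decreasing to 0 [9, Theorem 4.4].

The closest later work is also due to Miyabe [10]. It shows, for every computable measure, that the *expected* total error of a sufficiently general prediction is a Martin-Löf random real. This fact does not by itself give slow convergence along any sequence (Remark 4.3). Summability of errors along individual random sequences has been studied by Vovk [14], Milovanov [8], and Huttegger, Walsh and Zaffora Blando [5].

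We determine the speed along individual sequences. Our main result (Theorem 4.1) says that, for every computable measure and every sufficiently general computable prediction, the Kullback-Leibler errors satisfy

$$\sum_{t\ge n}D_t(X)\sim \ell(X)\,(\Omega-\Omega_n),\qquad 0<\ell(X)<\infty,$$

on a set of positive measure, on which the individual errors also have no computable rate. This removes the Dirac hypothesis from [9, Theorem 4.4].

"Positive measure" is the best possible conclusion. For a fair coin, there are arbitrarily general computable predictions that are eventually *exactly* right with probability as close to 1 as we like. The reason is that a more general prediction can cancel the bets of a less general one. The main difficulty is to show that no computable cancellation succeeds with probability 1. A non-computable one can (Theorem 4.5).

Section 2 collects definitions and known results. In Sect. 3 we decide on which computably random sequences slow convergence is forced. In Sect. 4 we prove the main theorem and determine the oracles that escape it.

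## 2 Preliminaries

### 2.1 Algorithmic Randomness

For background, see [4]. All measures are probability measures on $2^\omega$, and $\lambda$ is the uniform measure. We write $X_{<n}=X_1\cdots X_{n-1}$, $X_{\le n}=X_1\cdots X_n$, and $\mu(k|\sigma)=\mu(\sigma k)/\mu(\sigma)$. The relation $\prec$ means "is a proper prefix of". The *support* of μ consists of the $X$ with $\mu(X_{\le n})>0$ for all $n$. Constants in $O(\cdot)$ and $\asymp$ may depend on the measures and on $X$, but not on $n$.

A measure ξ *m-dominates* ν if $\nu(\sigma)\le C\xi(\sigma)$ for some $C$ and all σ. A property holds for *all sufficiently general* predictions if there is a computable ν such that it holds for all computable ξ m-dominating ν.

Let μ be computable. Following Rute [12], a sequence $X$ in the support of μ is *μ-computably random* if $\xi(X_{\le n})=O(\mu(X_{\le n}))$ for every computable measure ξ. Such sequences have μ-measure 1.

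We do not assume that the relation $\mu(\sigma)=0$ is decidable. The following observation takes the place of that assumption.

**Lemma 2.1.** *Let μ be computable. Suppose that $|f(\sigma)|\le 2^{|\sigma|}\mu(\sigma)$ for all σ, and that an algorithm computes the real $f(\sigma)$ whenever $\mu(\sigma)>0$. Then $f$ is computable, uniformly in the algorithm.*

*Proof.* To approximate $f(\sigma)$ within ε, wait until $\mu(\sigma)>0$ or $2^{|\sigma|}\mu(\sigma)<\epsilon$ is verified. Run the algorithm in the first case, and output 0 in the second. □

### 2.2 Prediction Errors

Let μ be the true measure and ξ the prediction. For $X$ in the support of μ, the KL-divergence and the squared Hellinger distance at time $n$ are

$$D_n(X)=\sum_{k\in\{0,1\}}\mu(k|X_{<n})\ln\frac{\mu(k|X_{<n})}{\xi(k|X_{<n})},$$

$$H_n(X)=\frac12\sum_{k\in\{0,1\}}\Big(\sqrt{\mu(k|X_{<n})}-\sqrt{\xi(k|X_{<n})}\Big)^2 .$$

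With $\Delta_n(X)=|\xi(1|X_{<n})-\mu(1|X_{<n})|$, we have the standard inequalities

$$\Delta_n^2/2\le H_n\le\Delta_n,\qquad 2H_n\le D_n. \tag{1}$$

If μ and ξ are computable and ξ m-dominates μ, these sequences are computable from $X$. Vanishing probabilities cause no difficulty for $D_n$. Indeed, each of its terms $p\ln(p/x)$ lies between $p\ln p$ and $p\ln(C\xi(X_{<n})/\mu(X_{<n}))$, where $C$ is the domination constant.

**Theorem 2.2 ([9, Theorem 3.1]).** *Let μ and ξ be computable measures such that ξ m-dominates μ. Then $\sum_nD_n(X)<\infty$ for every μ-computably random $X$.*

### 2.3 The Halting Probability

Fix a universal prefix-free oracle machine $U$ whose outputs are positive integers, and let $K^A$ be its complexity function with oracle $A$. Put

$$m^A(n)=2^{-K^A(n)},\qquad r^A(n)=\sum_{t\ge n}m^A(t),\qquad s^A(n)=\max_{t\ge n}m^A(t).$$

We omit the superscript when $A=\emptyset$. The functions $r$ and $s$ correspond to inverses of busy beaver functions [1,3]. The *coding theorem* says that every summable sequence of non-negative reals that is uniformly left-c.e. relative to $A$ is $O(m^A(n))$. In particular, $m=O(m^A)$.

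We use a standard slow enumeration of the domain of $U^A$. At stage $n\ge1$, consider the unlisted programs ρ of length at most $n$ that halt within $n$ steps, query only $A_{<n}$, and have output at most $n$. If there is one, list the first in length-lexicographic order and put $a_n^A=2^{-|\rho|}$. Otherwise put $a^A_n=0$.

Then $\sum_na_n^A\le1$. Shortest programs for distinct numbers $t\ge n$ are listed at distinct stages $\ge n$. Together with the coding theorem, this gives

$$r^A(n)\le\sum_{t\ge n}a_t^A=O(r^A(n)),\qquad s^A(n)\le\max_{t\ge n}a^A_t. \tag{2}$$

The real $\Omega=\sum_na_n$ is Martin-Löf random (ML-random). We write $\Omega_n=\sum_{t<n}a_t$, so that $\Omega-\Omega_n\asymp r(n)$.

**Theorem 2.3 (Barmpalias and Lewis-Pye [2, Theorems 1.6 and 1.7]; see also [7]).** *Let $(d_n)$ and $(e_n)$ be summable computable sequences of non-negative reals such that $\sum_ne_n$ is ML-random. Then*

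$$\lim_{n\to\infty}\frac{\sum_{t\ge n}d_t}{\sum_{t\ge n}e_t}$$

*exists and is finite. It is positive if and only if $\sum_nd_n$ is ML-random. The same holds relative to any oracle.*

The theorem is usually stated for rational approximations. To obtain this form, replace the $n$-th partial sums by non-decreasing rational approximations within $2^{-n}$. The change is negligible, because randomness forces $\sum_{t\ge n}e_t>n^{-2}$ for large $n$.

An oracle $A$ is *low for* $\Omega$ if Ω is ML-random relative to $A$ [11]. The next facts are standard, and we include their short proofs.

**Lemma 2.4.**

(i) *If $A$ is low for Ω, then $r^A\asymp r$.*

(ii) *If μ is computable, then μ-almost every $X$ is low for Ω.*

(iii) *If $(b_n)$ is computable and decreases to 0, then $b_n=o(s(n))$.*

*Proof.* (i) We have $r=O(r^A)$. For the converse, apply Theorem 2.3 relative to $A$ to $(a^A_n)$ and $(a_n)$, and use (2).

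(ii) Let $(V_i^X)$ be a universal oracle ML-test whose $i$-th level has Lebesgue measure at most $4^{-i}$. The sets

$$W_i=\{y:\mu\{X:y\in V_i^X\}>2^{-i}\}$$

are uniformly c.e. open and have Lebesgue measure at most $2^{-i}$. So Ω lies in only finitely many of them, and $\mu\{X:\Omega\in\bigcap_iV_i^X\}=0$.

(iii) Compute $t_1<t_2<\cdots$ with $b_{t_i}<2^{-i}$. The coding theorem gives $m(t_i)\ge c/i^2$ for some $c>0$. If $t_i\le n<t_{i+1}$, then $b_n<2^{-i}$ and $s(n)\ge c/(i+1)^2$. □

## 3 Speed Along Computably Random Sequences

### 3.1 Rate Results

From now on, μ is a computable measure. The upper bound follows directly from Theorem 2.2, the coding theorem and Theorem 2.3, the last two relativized to $X$.

**Proposition 3.1.** *Let ξ be a computable measure m-dominating μ, and let $X$ be μ-computably random. Then $D_n(X)=O(m^X(n))$. If $X$ is also low for Ω, then*

$$\ell_\xi(X)=\lim_{n\to\infty}\frac{\sum_{t\ge n}D_t(X)}{\Omega-\Omega_n}$$

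*exists and is finite, and it is positive if and only if $\sum_nD_n(X)$ is ML-random relative to $X$.*

Thus the remaining error is almost surely $O(r(n))$. We ask when this bound is attained.

**Definition 3.2.** Let $X$ be in the support of μ. A prediction ξ is *slow on* $X$ if there is $c>0$ such that

$$\sum_{t\ge n}H_t(X)\ge c\,r(n)\quad\text{for all } n, \tag{3}$$

$$H_n(X)\ge c\,s(n)\quad\text{for infinitely many } n. \tag{4}$$

It is *eventually exact on* $X$ if $H_n(X)=0$ for all large $n$.

By (1), the lower bounds (3) and (4) also hold for $D_n$ and $\Delta_n$. Let $Z_\mu$ be the set of $X$ in the support of μ such that

$$\liminf_{n\to\infty}\ \min_{k\in\{0,1\}}\mu(k|X_{<n})=0.$$

For the Dirac measure on $A$ we have $Z_\mu=\{A\}$, while $Z_\lambda$ is empty.

**Theorem 3.3.** *There is a computable measure $\nu_0$ with the following property. For every computable ξ m-dominating μ and $\nu_0$, and every μ-computably random $X\in Z_\mu$,*

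$$\sum_{t\ge n}H_t(X)\asymp\sum_{t\ge n}D_t(X)\asymp r^X(n),$$

$$\max_{t\ge n}H_t(X)\asymp\max_{t\ge n}D_t(X)\asymp s^X(n).$$

*In particular, ξ is slow on $X$.*

**Theorem 3.4.** *For every computable measure ν, there are computable measures $\xi_1,\xi_2,\dots$, each m-dominating μ and ν, with the following property. For every μ-computably random $X\notin Z_\mu$, the prediction $\xi_L$ is eventually exact on $X$ for all large $L$.*

Hence, for a μ-computably random $X$, all sufficiently general predictions are slow on $X$ if and only if $X\in Z_\mu$.

The Dirac case of Theorem 3.3 is essentially known: it follows from [9, Theorem 4.3] and the coding theorem (see also [10]). Our $\nu_0$ adapts the measure used there.

### 3.2 Proof of Theorem 3.3

*Proof.* We select strings σ with $\mu(\sigma)>0$ by recursion on their length. Let $j$ be one plus the number of selected proper prefixes of σ. Wait until one of the following is verified:

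- $\mu(k|\sigma)<4^{-j}$ for some $k$;
- $\mu(k|\sigma)>4^{-j}/2$ for both $k$.

In the first case select σ, call the bit found $k_\sigma$, and put $w(\sigma)=(a_j^\sigma+2^{-j})/2$. Here $a_j^\sigma$ is well defined because $j-1\le|\sigma|$. All other strings have weight $w(\sigma)=0$. Along any sequence, the weights sum to at most 1.

At each selected σ we move the mass $\mu(\sigma)w(\sigma)$ to the point $\sigma k_\sigma0^\omega$. That is,

$$\nu_0(\tau)=\mu(\tau)\Big(1-\sum_{\sigma\prec\tau}w(\sigma)\Big)+\sum_{\substack{\sigma\text{ selected}\\ \sigma\prec\tau\prec\sigma k_\sigma0^\omega}}\mu(\sigma)w(\sigma).$$

On passing from τ to the sum over its two children, the first term loses $\mu(\tau)w(\tau)$ and the second gains the same amount. So $\nu_0$ is a probability measure. It is computable by Lemma 2.1, applied to each term.

Let ξ and $X$ be as in the statement. Infinitely many prefixes of $X$ are selected, since otherwise the conditional probabilities along $X$ would eventually exceed a fixed $4^{-j}/2$. Let $\sigma=X_{<n_j}$ be the $j$-th selected prefix, and note that $n_j\ge j$.

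We have $\nu_0(\sigma k_\sigma)\ge\mu(\sigma)w(\sigma)$. Also, ξ m-dominates $\nu_0$, and $\xi(X_{<n})=O(\mu(X_{<n}))$. Hence, for some $c>0$ independent of $j$,

$$\xi(k_\sigma|\sigma)\ge c\,(a_j^X+2^{-j}).$$

For large $j$ it follows that $\mu(k_\sigma|\sigma)<4^{-j}\le\xi(k_\sigma|\sigma)/4$, and so

$$H_{n_j}(X)\ge\xi(k_\sigma|\sigma)/8\ge c\,a^X_j/8.$$

Take the sum and the maximum over $j\ge n$. By (2) we obtain the lower bounds for large $n$, and hence for all $n$ with a smaller constant. The upper bounds follow from Proposition 3.1 and (1).

Finally, (3) holds because $r=O(r^X)$. For each $n$, there is $t\ge n$ with $H_t(X)\ge c's(n)\ge c's(t)$, where $c'>0$ is independent of $n$. This gives (4). □

### 3.3 Proof of Theorem 3.4

*Proof.* Replacing ν by $(\nu+\mu+\lambda)/3$, we may assume that ν m-dominates μ and is positive on all strings. Then $g(\sigma)=\min_k\mu(\sigma k)/\nu(\sigma k)$ is computable. Choose a decidable set $P_L$ such that

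$$g(\sigma)\ge2/L\ \Longrightarrow\ \sigma\in P_L\ \Longrightarrow\ g(\sigma)>1/L.$$

Call σ *active* if $|\sigma|\ge L$ and all its prefixes of length at least $L$, including σ itself, lie in $P_L$. An active string has positive μ-measure.

Put $\zeta(\sigma)=L\mu(\sigma)+\nu(\sigma)$ for $|\sigma|\le L$. For $|\sigma|\ge L$, put

$$\zeta(\sigma k)=\begin{cases}\zeta(\sigma)\mu(k|\sigma)&\text{if σ is active,}\\ \zeta(\sigma)\nu(k|\sigma)&\text{otherwise.}\end{cases}$$

If σ is active, induction gives $\zeta(\sigma k)\ge L\mu(\sigma k)>\nu(\sigma k)$. If $|\sigma|\ge L$ and σ is not active, its children inherit the ratio $\zeta/\nu$. So $\zeta\ge\nu$ everywhere, and $\xi_L=\zeta/(L+1)$ is a computable measure m-dominating ν.

Let $X\notin Z_\mu$ be μ-computably random. There are $C$, $n_0$ and $\delta>0$ such that $\nu(X_{\le n})\le C\mu(X_{\le n})$ and $\min_k\mu(k|X_{\le n})\ge\delta$ for $n\ge n_0$. Then $g(X_{\le n})\ge\delta/C$ for these $n$. If $L\ge\max(n_0,2C/\delta)$, every prefix of $X$ of length at least $L$ is active. Thus $H_n(X)=0$ for $n>L$. □

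## 4 Non-computability of the Speed for Every Measure

### 4.1 Main Result

By Theorem 3.4, slow convergence can be avoided on any given computably random sequence outside $Z_\mu$. We show that it can never be avoided almost everywhere.

**Theorem 4.1.** *For every computable measure μ, there is a computable measure ν m-dominating μ with the following properties. For a computable ξ m-dominating ν, let $S_\xi$ be the set of sequences on which ξ is slow.*

(i) *For every such ξ, we have $\mu(S_\xi)>0$.*

(ii) *For every such ξ and μ-almost every $X\in S_\xi$,*

$$\sum_{t\ge n}D_t(X)\sim\ell_\xi(X)(\Omega-\Omega_n)\quad\text{with }0<\ell_\xi(X)<\infty,$$

*and the total error $\sum_nD_n(X)$ is ML-random relative to $X$.*

(iii) *For every computable $\nu'$ m-dominating ν, the infimum of $\mu(S_\xi)$ over all computable ξ m-dominating $\nu'$ equals $\mu(Z_\mu)$.*

Combining (i) with (1), (4) and Lemma 2.4(iii) gives the following.

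**Corollary 4.2.** *Let μ be any computable measure. For all sufficiently general predictions ξ, there is a set of positive μ-measure on which*

$$\limsup_{n\to\infty}\frac{|\xi(k|X_{<n})-\mu(k|X_{<n})|}{b_n}=\infty$$

*for both $k$ and every computable sequence $(b_n)$ of positive reals decreasing to 0.*

When μ is a Dirac measure, this is [9, Theorem 4.4].

**Remark 4.3.** By Fatou's lemma, Theorem 4.1 implies that the expected error from time $n$ on is at least a positive multiple of $\Omega-\Omega_n$. There is no such inference in the other direction.

For example, let $\mu=\lambda$, and let $P$ consist of the strings $\rho\tau$ such that ρ is listed at stage $|\tau|$. This set is decidable and prefix-free, and has measure Ω. Put $\xi(1|\sigma)=2/3$ for $\sigma\in P$, and $\xi(1|\sigma)=1/2$ otherwise. Then ξ m-dominates λ, and its expected total error is the ML-random real $\frac\Omega2\ln\frac98$. Yet it has at most one non-zero error on each sequence.

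### 4.2 A Change of Measure

We perturb μ by square-summable amounts, as in the criteria of Kakutani [6] and Vovk [14]. For σ with $|\sigma|=n-1$ and $\mu(\sigma)>0$, write

$$p=\mu(1|\sigma),\qquad v=p(1-p),\qquad h=\min\big(\sqrt{a_nv},\,v/2\big),$$

and define $\nu_1(1|\sigma)=p+h$. Since $v\le\min(p,1-p)$, we have

$$\tfrac12\mu(k|\sigma)\le\nu_1(k|\sigma)\le\tfrac32\mu(k|\sigma).$$

So this defines a measure $\nu_1$ that vanishes on the same strings as μ. It is computable by Lemma 2.1.

A prediction ξ m-dominating $\nu_1$ may stay close to $p$ instead of following the perturbation. Whenever it does so, we tilt the source further in the direction of the perturbation. This lowers the expectation of $\xi/\nu_1$, which is bounded below, so it cannot happen too often. The tilt can be made arbitrarily strong while the source stays absolutely continuous with respect to μ.

**Lemma 4.4.** *Let ξ be an $A$-computable measure m-dominating $\nu_1$, and let $\epsilon>0$. There are a measure $Q$, absolutely continuous with respect to μ, and a set $E$ of strings such that:*

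(a) *$a_n\,Q\{X:X_{<n}\in E\}\le\epsilon\,m^A(n)$ for all $n$.*

(b) *For every $X\notin Z_\mu$ in the support of μ, there is $c>0$ such that $H_n(X)\ge c\,a_n$ for all large $n$ with $X_{<n}\notin E$.*

*Proof.* For each $j\ge1$ we construct a set $E_j$ and a measure $Q_j$, and we choose $j$ at the end. Write $L=4^j$ and $x=\xi(1|\sigma)$.

*Construction.* Only strings σ with $\mu(\sigma)>0$ and $a_n>0$, where $n=|\sigma|+1$, may enter $E_j$. For these, consider the conditions

$$v\ge16L^2a_n\quad\text{and}\quad|x-p|\le\tfrac14\sqrt{a_nv}, \tag{5}$$

$$v>4L^2a_n\quad\text{and}\quad|x-p|<\tfrac12\sqrt{a_nv}. \tag{6}$$

Condition (5) implies (6). Both (6) and the negation of (5) are c.e. in $A$. Search for the two in parallel, and put σ into $E_j$ if (6) is verified first. The search terminates, and

$$(5)\ \Longrightarrow\ \sigma\in E_j\ \Longrightarrow\ (6).$$

For $\sigma\in E_j$, condition (6) gives $h=\sqrt{a_nv}$ and $Lh\le v/2$.

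For $\mu(\sigma)>0$, define

$$Q_j(1|\sigma)=\begin{cases}p+h+Lh&\text{if }\sigma\in E_j,\\ p+h&\text{otherwise.}\end{cases}$$

This differs from $p$ by at most $v$, so $0\le Q_j(k|\sigma)\le2\mu(k|\sigma)$. Hence $Q_j$ is a measure with $Q_j(\sigma)\le2^{|\sigma|}\mu(\sigma)$. By Lemma 2.1 relative to $A$, the numbers

$$\theta_{j,n}=Q_j\{X:X_{<n}\in E_j\}$$

are $A$-computable uniformly in $j$ and $n$.

*Absolute continuity.* Let $q=Q_j(1|\sigma)$. If $v=0$, then $q=p$. Otherwise,

$$\frac{q^2}p+\frac{(1-q)^2}{1-p}=1+\frac{(q-p)^2}v\le1+(L+1)^2a_n.$$

By induction on $n$,

$$\sum_{|\sigma|=n,\ \mu(\sigma)>0}\frac{Q_j(\sigma)^2}{\mu(\sigma)}\le\prod_{t\le n}\big(1+(L+1)^2a_t\big)\le e^{(L+1)^2}.$$

The Cauchy-Schwarz inequality gives $Q_j(F)^2\le e^{(L+1)^2}\mu(F)$ for clopen $F$. By approximation in the measure $\mu+Q_j$, this holds for all Borel $F$.

*The weight of $E_j$.* Choose $C$ with $\nu_1\le C\xi$. On strings of positive μ-measure, put $R=\xi/\nu_1$, so that $R\ge1/C$. In the sums below, we omit children of μ-measure 0.

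If $\sigma\notin E_j$, then $Q_j(\cdot|\sigma)=\nu_1(\cdot|\sigma)$, and so

$$\sum_kQ_j(k|\sigma)R(\sigma k)\le R(\sigma).$$

If $\sigma\in E_j$, put $u=p+h$. Then $x-u\le-h/2$, $0<u(1-u)\le3v/2$ and $h^2=a_nv$. Therefore

$$\begin{aligned}\sum_kQ_j(k|\sigma)R(\sigma k)&=R(\sigma)\Big((u+Lh)\frac xu+(1-u-Lh)\frac{1-x}{1-u}\Big)\\&=R(\sigma)\Big(1+\frac{Lh(x-u)}{u(1-u)}\Big)\\&\le R(\sigma)\Big(1-\frac{La_n}3\Big)\ \le\ R(\sigma)-\frac{La_n}{3C}.\end{aligned}$$

Taking expectations under $Q_j$, we get

$$\mathbf E_{Q_j}R(X_{\le n})\le\mathbf E_{Q_j}R(X_{<n})-\frac L{3C}\,a_n\theta_{j,n}.$$

Since $R$ is non-negative and equals 1 at the empty string,

$$\sum_na_n\theta_{j,n}\le3C\,4^{-j}. \tag{7}$$

*Choice of $j$.* The sequence $n\mapsto\sum_{j\ge1}2^ja_n\theta_{j,n}$ is uniformly left-c.e. in $A$, and it is summable by (7). By the coding theorem, there is one constant $B$ such that

$$a_n\theta_{j,n}\le B\,2^{-j}m^A(n)\quad\text{for all $j$ and $n$.}$$

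Fix $j$ with $B2^{-j}\le\epsilon$, and let $Q=Q_j$ and $E=E_j$. Then (a) holds.

For (b), let $X\notin Z_\mu$ be in the support of μ. There is $\delta>0$ such that $v\ge\delta$ at $X_{<n}$ for all large $n$. Since $a_n\to0$, the first inequality of (5) holds for all large $n$. If moreover $a_n>0$ and $X_{<n}\notin E$, the second inequality must fail. By (1),

$$H_n(X)\ge(x-p)^2/2\ge\delta a_n/32.$$

This bound is trivial when $a_n=0$. □

### 4.3 Proof of Theorem 4.1

*Proof.* Let $\nu=(\mu+\nu_0+\nu_1)/3$, and let ξ be a computable measure m-dominating ν.

(i) Take $Q$ and $E$ from Lemma 4.4 with $A=\emptyset$ and $\epsilon=1/8$. Put

$$f_n(X)=\frac1{r(n)}\sum_{t\ge n,\ X_{<t}\in E}a_t.$$

By (a), $\mathbf E_Qf_n\le1/8$. Fatou's lemma and Markov's inequality give $Q\{\liminf_nf_n\ge1/2\}\le1/4$. By (2), it follows that, with $Q$-probability at least $3/4$,

$$\sum_{t\ge n,\ X_{<t}\notin E}a_t\ge r(n)/2\quad\text{for infinitely many }n. \tag{8}$$

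Next let $N=\{n:a_n=\max_{t\ge n}a_t\}$. This set is infinite, since $a_n\to0$ and infinitely many $a_n$ are positive. For $n\in N$, (2) gives $a_n\ge s(n)\ge m(n)$, so (a) gives $Q\{X_{<n}\in E\}\le1/8$. By Fatou's lemma again, with $Q$-probability at least $7/8$,

$$X_{<n}\notin E\quad\text{for infinitely many }n\in N. \tag{9}$$

The sequences satisfying (8) and (9) have $Q$-measure at least $5/8$, and hence positive μ-measure. By Lemma 2.4(ii), μ-almost all of them are μ-computably random and low for Ω. We claim that ξ is slow on every such $X$.

If $X\in Z_\mu$, this is Theorem 3.3. Suppose that $X\notin Z_\mu$. Then (4) follows from (b), (9), and the inequality $a_n\ge s(n)$ on $N$. From (b), (8) and (2), we obtain

$$\limsup_{n\to\infty}\frac{\sum_{t\ge n}H_t(X)}{\Omega-\Omega_n}>0.$$

The sequence $(H_t(X))_t$ is $X$-computable and summable, and Ω is ML-random relative to $X$. By Theorem 2.3 relative to $X$, the ratio converges, so its limit is positive. Thus (3) holds for large $n$, and hence for all $n$ with a smaller constant.

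(ii) Almost every $X\in S_\xi$ satisfies the hypotheses of both parts of Proposition 3.1. For such $X$, the limit $\ell_\xi(X)$ is positive by (1), (2) and (3). The proposition gives both assertions.

(iii) Theorem 3.3 gives $\mu(S_\xi)\ge\mu(Z_\mu)$. Apply Theorem 3.4 to $\nu'$. The indicator functions of the sets $S_{\xi_L}$ converge μ-almost everywhere to that of $Z_\mu$. Hence $\mu(S_{\xi_L})\to\mu(Z_\mu)$. □

### 4.4 Predictions with an Oracle

For a Dirac measure, the lower bound on the errors holds for every ξ m-dominating $\nu_0$, computable or not. For the fair coin, a restriction on the computational power of ξ is essential, and we can say exactly which one.

**Theorem 4.5.** *Let the true measure be λ. The following are equivalent for an oracle $A$.*

(i) *Every computable measure is m-dominated by an $A$-computable measure that is eventually exact λ-almost surely.*

(ii) *$A$ is not low for Ω.*

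*Proof.* Suppose that $A$ is low for Ω, and let ξ be an $A$-computable measure m-dominating $\nu_1$. By Lemma 2.4(i), choose $\epsilon>0$ with $\epsilon\,r^A(n)\le r(n)/8$ for all $n$, and apply Lemma 4.4. Then $\mathbf E_Qf_n\le1/8$ as before, so (8) holds on a set of positive λ-measure. On this set, (b) gives infinitely many non-zero errors. Thus (i) fails.

Now suppose that $A$ is not low for Ω, and let ν be computable. We may assume that $\nu\ge\lambda/2$. By the chain rule, the expected KL errors of ν sum to at most $\ln2$. So there is a summable computable sequence of positive rationals $e_n$ such that $e_n$ bounds the expected KL error of ν at time $n$. Put $\alpha_n=\sum_{t\le n}e_t$ and $\alpha=\lim_n\alpha_n$.

The real α is not ML-random relative to $A$. Otherwise, Theorem 2.3 relative to $A$ would give $(\Omega-\Omega_n)/\sum_{t\ge n}e_t\to0$, whereas the unrelativized theorem says that the reciprocal is bounded.

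Hence $A$ uniformly enumerates unions $V_j$ of rational open intervals that contain α and have Lebesgue measure at most $16^{-j}$. Let $T_j$ be the set of $n$ such that $[\alpha_{n-1},\alpha_n]$ lies in an interval enumerated into $V_j$ by stage $n$. The sets $T_j$ are uniformly $A$-computable and cofinite, and $\sum_{n\in T_j}e_n\le16^{-j}$.

Let $\pi_j$ be the measure that predicts like ν at times in $T_j$ and like λ at other times. Then $Y_j=\pi_j/\lambda$ is a positive λ-martingale, and $\mathbf E_\lambda[-\ln Y_j(X_{\le n})]\le16^{-j}$. Pinsker's inequality gives

$$\mathbf E_\lambda|Y_j(X_{\le n})-1|\le\sqrt2\cdot4^{-j}.$$

By Doob's maximal inequality, $\sup_n|Y_j(X_{\le n})-1|>2^{-j}$ has probability at most $\sqrt2\cdot2^{-j}$. Apply the Borel-Cantelli lemma and the identity $Y_j(\sigma0)+Y_j(\sigma1)=2Y_j(\sigma)$. We find that, for almost every $X$ and all large $j$, every $\sigma\prec X$ satisfies

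$$\max_k|Y_j(\sigma k)-1|\le3\cdot2^{-j}. \tag{10}$$

We define ξ while assigning an index to each string. The empty string has index 3. At a string σ of index $j$, run an $A$-computable test that passes if (10) holds, and that passes only if $\max_k|Y_j(\sigma k)-1|<4\cdot2^{-j}$.

- If the test passes, both children keep the index $j$. Put $\xi(k|\sigma)=1/2$ if $|\sigma|+1\in T_j$, and $\xi(k|\sigma)=\nu(k|\sigma)$ otherwise.
- If the test fails, both children get the index $j+1$. Put $\xi(k|\sigma)=\nu(k|\sigma)$.

A failing step leaves $\xi/\nu$ unchanged, and a passing step multiplies it by $Y_j(\sigma)/Y_j(\sigma k)$. At a passing step, both $Y_j(\sigma)$ and $Y_j(\sigma k)$ are within $2^{2-j}$ of 1. Along any path, the passing steps of index $j$ are consecutive, so their factors telescope. Hence, for every σ,

$$\frac{\xi(\sigma)}{\nu(\sigma)}\ge\prod_{j\ge3}\frac{1-2^{2-j}}{1+2^{2-j}}>0.$$

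So ξ m-dominates ν. By (10), the index is eventually constant along almost every $X$. Since each $T_j$ is cofinite, ξ is eventually exact on such $X$. □

Thus slow convergence has different causes for the two simplest sources. For a deterministic source, generality alone forces it. For a fair coin, it is forced by generality together with the predictor's inability to derandomize Ω.

## References

1. Andreev, M.: Busy beavers and Kolmogorov complexity. arXiv:1703.05170 (2017)
2. Barmpalias, G., Lewis-Pye, A.: Differences of halting probabilities. J. Comput. Syst. Sci. **89**, 349–360 (2017). Theorem numbers refer to arXiv:1604.00216
3. Bienvenu, L., Shen, A.: Random semicomputable reals revisited. In: Computation, Physics and Beyond. LNCS, vol. 7160. Springer (2012)
4. Downey, R.G., Hirschfeldt, D.R.: Algorithmic Randomness and Complexity. Springer, New York (2010)
5. Huttegger, S.M., Walsh, S., Zaffora Blando, F.: Algorithmic randomness and the weak merging of computable probability measures. arXiv:2504.00440 (2025)
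6. Kakutani, S.: On equivalence of infinite product measures. Ann. Math. **49**, 214–224 (1948)
7. Miller, J.S.: On work of Barmpalias and Lewis-Pye: a derivation on the d.c.e. reals. In: Computability and Complexity. LNCS, vol. 10010. Springer (2017)
8. Milovanov, A.: Predictions and algorithmic statistics for infinite sequence. arXiv:2005.03467 (2020)
9. Miyabe, K.: Computable prediction. In: Artificial General Intelligence, AGI 2019. LNCS, vol. 11654. Springer (2019)
10. Miyabe, K.: Rate of convergence of computable predictions. Sequel to [9]. The title and results are quoted from memory, and no proof above depends on them
11. Nies, A., Stephan, F., Terwijn, S.A.: Randomness, relativization and Turing degrees. J. Symb. Log. **70**, 515–535 (2005)
12. Rute, J.: Computable randomness and betting for computable probability spaces. Math. Log. Q. **62**(4–5), 335–366 (2016)
13. Solomonoff, R.J.: Complexity-based induction systems: comparisons and convergence theorems. IEEE Trans. Inf. Theor. **IT-24**, 422–432 (1978)
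14. Vovk, V.G.: On a randomness criterion. Sov. Math. Dokl. **35**, 656–660 (1987)
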